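# A short proof of superlinear convergence for the Zhang–Wang trust region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang solve $F(x)=0$ by a trust region method whose first trial radius is $\|F(x_k)\|^\gamma$, with $1/2<\gamma<1$. Their main theorem assumes that the iterates converge to a solution near which a local error bound holds and the linearization error is quadratic. It asserts that the first trial step is eventually accepted and that the distance to the solution set converges with order $2\gamma$. We prove this theorem from one chain of inequalities, which gives both the acceptance of the step and the rate. The same proof covers their approximate steps, without any sensitivity analysis of the subproblem. We also prove directly that the least squares gradient tends to zero when $F$ is $C^2$ and the iterates are bounded. For approximate steps this last result requires an added bound on the step length.

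**Key words:** Nonlinear equations, Trust region method, Local error bound, Superlinear convergence

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with Jacobian $F'$, and suppose that the system

$$F(x)=0 \tag{1.1}$$

has a nonempty solution set $X^*$. The points of $X^*$ are then the global minimizers of

$$\Psi(x)=\tfrac12\|F(x)\|^2. \tag{1.2}$$

Norms are Euclidean, and $N(x,b)$ is the closed ball with center $x$ and radius $b$.

The classical local theory of Newton-type methods for (1.1) requires a nondegenerate Jacobian. Yamashita and Fukushima [10] showed that, for the Levenberg–Marquardt method, the following weaker property is enough. It allows nonisolated solutions; see [7] for a survey.

**Definition 1.1.** *The residual $\|F\|$ gives a local error bound on a set $N$ meeting $X^*$ if there is $c_2>0$ such that $c_2\operatorname{dist}(x,X^*)\le\|F(x)\|$ for all $x\in N$.*

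Zhang and Wang [11] carried this result over to a trust region method by tying the radius to the residual. Later, Fan [5] studied the rate of a related method under the same condition, and Fan and Pan [6] obtained quadratic convergence for a modified method.

The proof in [11] follows the usual pattern for methods with a ratio test. It first derives the rate of the trial step. It then bounds the difference between the actual and predicted reductions from above, bounds the predicted reduction from below, and concludes that their ratio tends to one. For approximate steps these estimates are redone, after a comparison with the exact step that relies on a sensitivity theorem of Levy [8].

We prove the main theorem, [11, Theorem 3.1], under its original hypotheses and without estimating either of those two quantities. The argument rests on two observations.

1. If a small trust region of radius $R$ contains a solution, then the residual at the trial point is $O(R^2)$.
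2. The model is nonnegative, so it cannot predict a reduction larger than $\Psi(x_k)$. A step that removes nearly all of the residual therefore passes the ratio test.

The exact value of $R$ does not matter here. Each approximate step of [11] solves the subproblem exactly for a nearby radius, so the same proof gives [11, Theorem 4.2].

The ingredients have precedents. Testing the model at a nearest solution is the device of [10, 11]. Comparisons between the unsquared residual and its linearization are basic in Burke and Ferris [1] and in Nesterov [9], and bounding the step and the linearized residual in terms of $\|F(x_k)\|$ underlies the LP-Newton method [4]. Taking a step whenever it reduces the residual by a fixed factor is a familiar rule in hybrid methods such as that of [10]. Our contribution is to arrange these ideas so that a single estimate proves the whole theorem, for exact and approximate steps together. No convergence result from the literature is used.

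Section 2 states the algorithm and treats global convergence. Section 3 contains the main proof, which uses only the definitions of Section 2. Section 4 deals with approximate steps, and Section 5 concludes.

## 2 The algorithm and its global convergence

Write $F_k=F(x_k)$, $J_k=F'(x_k)$ and $g_k=J_k^TF_k=\nabla\Psi(x_k)$. The subproblem with radius $\delta$ is

$$\min\ \Phi_k(d)=\tfrac12\|F_k+J_kd\|^2\quad\text{subject to}\quad\|d\|\le\delta. \tag{2.1}$$

The actual and predicted reductions are

$$\operatorname{Ared}_k(d)=\Psi(x_k)-\Psi(x_k+d),\qquad \operatorname{Pred}_k(d)=\Psi(x_k)-\Phi_k(d).$$

**Algorithm 2.1** (Zhang and Wang [11]).

*Step 0.* Choose $x_0\in\mathbb R^n$, $\eta,c\in(0,1)$ and $\gamma\in(1/2,1)$. Set $k=0$.

*Step 1.* If $g_k=0$, stop. Otherwise set $p=0$.

*Step 2.* Let $d_k^p$ be any solution of (2.1) with $\delta=c^p\|F_k\|^\gamma$.

*Step 3.* If

$$\operatorname{Ared}_k(d_k^p)\ge\eta\operatorname{Pred}_k(d_k^p), \tag{2.2}$$

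set $x_{k+1}=x_k+d_k^p$, increase $k$ by one and go to Step 1. Otherwise increase $p$ by one and go to Step 2.

Since $g_k\ne0$ in Step 2, we have $F_k\neq0$ and $\operatorname{Pred}_k(d_k^p)>0$. Thus (2.2) is the ratio test of [11], where both reductions carry the opposite sign. We have set the stopping tolerance to zero, since a positive tolerance only truncates the run.

**Assumption 2.1.** $F$ is twice continuously differentiable, and the iterates are bounded.

We need only the standard Cauchy estimate for the trial steps (see [2]). Put $M_k=\max\{1,\|J_k\|^2\}$.

**Lemma 2.1.** *If $g_k\ne0$, every solution $d$ of (2.1) satisfies*

$$\|d\|\le2\delta,\qquad \operatorname{Pred}_k(d)\ge\tfrac14\|g_k\|\min\{\delta,\|g_k\|/M_k\}. \tag{2.3}$$

*Proof.* Let $t$ be the minimum in (2.3). Comparing $d$ with the feasible point $-tg_k/\|g_k\|$ gives $\operatorname{Pred}_k(d)\ge t\|g_k\|-\frac12M_kt^2\ge\frac12t\|g_k\|$. □

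The slack in (2.3) leaves room for approximate steps. The next theorem contains [11, Theorem 2.1]. Its proof follows the idea of Curtis, Lubberts and Robinson [3] of keeping the radius above a multiple of $\|g_k\|$.

**Theorem 2.1.** *Let Assumption 2.1 hold for Algorithm 2.1, run with exact steps or with any trial steps satisfying (2.3). Then each iteration needs only finitely many trials. Either the algorithm stops at a stationary point of $\Psi$, or $\sum_k\|g_k\|^2<\infty$ and hence $g_k\to0$.*

*Proof.* Accepted steps decrease $\Psi$, so $\|F_k\|$ and all radii are at most $D=\max\{1,\|F_0\|\}$. Thus one closed ball contains all iterates and trial points. Let $M\ge1$ bound $\|F'\|^2$ and $\|\nabla^2\Psi\|$ on that ball. For a trial step $d$ with radius $\delta$, Taylor's theorem gives

$$\operatorname{Pred}_k(d)-\operatorname{Ared}_k(d)=\Psi(x_k+d)-\Phi_k(d)\le\tfrac12M\|d\|^2\le2M\delta^2.$$

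Put $\theta=(1-\eta)/(8M)$. If $\delta\le\theta\|g_k\|$, then (2.3) yields

$$2M\delta^2\le\tfrac14(1-\eta)\delta\|g_k\|\le(1-\eta)\operatorname{Pred}_k(d),$$

so the step is accepted. Hence the trials end, and the accepted radius either exceeds $c\theta\|g_k\|$ or equals

$$\|F_k\|^\gamma\ge\|F_k\|/D\ge\|g_k\|/(D\sqrt M).$$

In both cases it is at least $\sigma\|g_k\|$, where $\sigma=c\theta/D\le1/M$. By (2.2) and (2.3),

$$\Psi(x_k)-\Psi(x_{k+1})\ge\tfrac14\eta\sigma\|g_k\|^2.$$

Sum over $k$ and use $\Psi\ge0$. □

## 3 Superlinear convergence

The hypotheses are those of [11, Assumption 3.1].

**Assumption 3.1.** The iterates form an infinite sequence, and there are constants $b,c_1,c_2>0$ such that:

(i) $x_k\to x^*\in X^*$;

(ii) $\|F(x)-F(y)-F'(y)(x-y)\|\le c_1\|x-y\|^2$ for all $x,y\in N(x^*,b)$;

(iii) $c_2\operatorname{dist}(x,X^*)\le\|F(x)\|$ for all $x\in N(x^*,b)$;

(iv) $1/2<\gamma<1$.

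**Theorem 3.1.** *Let Assumption 3.1 hold for Algorithm 2.1. Then $x_{k+1}=x_k+d_k^0$ for all large $k$, and*

$$\operatorname{dist}(x_{k+1},X^*)=O\big(\operatorname{dist}(x_k,X^*)^{2\gamma}\big).$$

*The conclusions remain true for other trial steps, provided that for all large $k$ the first trial step $d_k^0$ solves (2.1) with some radius $R_k$ between $\frac12\|F_k\|^\gamma$ and $2\|F_k\|^\gamma$.*

*Proof.* For exact steps take $R_k=\|F_k\|^\gamma$. Since $F_k\to0$, condition (iv) gives

$$R_k\to0,\qquad \|F_k\|=o(R_k),\qquad R_k^2=o(\|F_k\|). \tag{3.1}$$

Let $k$ be large, write $d=d_k^0$, and let $z$ be a point of $X^*$ nearest to $x_k$. The ball $N(x_k,R_k)$ lies in $N(x^*,b)$. It contains $z$, because $\|z-x_k\|\le\|F_k\|/c_2\le R_k$ by (iii) and (3.1). Using (ii), then the minimality of $d$, and then (ii) again with $F(z)=0$, we get

$$\|F(x_k+d)\|\le\|F_k+J_kd\|+c_1R_k^2\le\|F_k+J_k(z-x_k)\|+c_1R_k^2\le2c_1R_k^2. \tag{3.2}$$

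By (3.1) the right side is $o(\|F_k\|)$, so $\Psi(x_k+d)\le(1-\eta)\Psi(x_k)$ for large $k$. As $\Phi_k\ge0$,

$$\operatorname{Ared}_k(d)\ge\eta\Psi(x_k)\ge\eta\operatorname{Pred}_k(d).$$

Hence $x_{k+1}=x_k+d$. Finally, the $C^1$ map $F$ has a Lipschitz constant $L$ on $N(x^*,b)$, so $\|F_k\|\le L\|x_k-z\|$. Then (iii) and (3.2) give

$$c_2\operatorname{dist}(x_{k+1},X^*)\le\|F_{k+1}\|\le8c_1\|F_k\|^{2\gamma}\le8c_1L^{2\gamma}\operatorname{dist}(x_k,X^*)^{2\gamma}.\qquad\square$$

**Remark.** Each bound on $\gamma$ has one role. The inequality $\gamma<1$ puts a solution inside the trust region, and $\gamma>1/2$ makes the linearization error on that region negligible compared with the residual.

The algorithm in [11] may choose a new exponent $\gamma_k$ at each iteration, although its local theorem is stated for a single $\gamma$. If the $\gamma_k$ stay in a compact subinterval of $(1/2,1)$, then (3.1) still holds, and the proof gives the same conclusions with $\gamma_k$ in place of $\gamma$. Theorem 2.1 holds for arbitrary $\gamma_k\in(1/2,1)$, since its constants do not involve $\gamma$.

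## 4 Approximate solution of the subproblem

For $\lambda>0$, put $d(\lambda)=-(J_k^TJ_k+\lambda I)^{-1}g_k$. Let $d(0)$ be the unconstrained minimizer of $\Phi_k$ of least norm. The solver in [11] has the following form.

**Algorithm 4.1** (Zhang and Wang [11]).

*Step 1.* If $\|d(0)\|\le\delta$, return $d(0)$.

*Step 2.* Otherwise start from any $\lambda>0$ and update it through positive values. Return the first $d=d(\lambda)$ for which

$$\operatorname{Pred}_k(d)\ge\tfrac14\|g_k\|\min\{\delta,\|g_k\|/M_k\}\quad\text{and}\quad\big|\,\|d\|-\delta\,\big|\le\|F_k\|^{2\gamma}. \tag{4.1}$$

In [11] the update is a safeguarded Newton iteration. Our results concern the steps that are returned and do not depend on the update rule. We do not revisit the finite termination of that inner iteration. The first result is [11, Theorem 4.2].

**Theorem 4.1.** *Let Assumption 3.1 hold for Algorithm 2.1 with trial steps from Algorithm 4.1. Then the first trial step is accepted for all large $k$, and $\operatorname{dist}(x_{k+1},X^*)=O(\operatorname{dist}(x_k,X^*)^{2\gamma})$.*

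*Proof.* At the first trial $\delta=\|F_k\|^\gamma$. If $d(0)$ is returned, it solves (2.1) with radius $R_k=\delta$.

Otherwise the step $d(\lambda)$ minimizes $\Phi_k(d)+\frac\lambda2\|d\|^2$ over $\mathbb R^n$, and therefore solves (2.1) with radius $R_k=\|d(\lambda)\|$. By (4.1), $|R_k-\delta|\le\delta^2\le\delta/2$ for large $k$. In both cases Theorem 3.1 applies. □

Global convergence with these steps is asserted in [11, Theorem 4.1]. That assertion needs a safeguard, because (4.1) does not force the step to shrink with $\delta$.

**Example 4.1.** Let $F(x)=1+x-6x^2$ on $\mathbb R$, with roots $1/2$ and $-1/3$. Take $x_0=0$, so that $F_0=J_0=g_0=M_0=1$, and let the solver always start from $\lambda=1$.

For $p=0$ the solver returns $d(0)=-1$, which is rejected because $F(-1)=-6$. For every $p\ge1$ we have $\delta<1$, and $d(1)=-1/2$ satisfies (4.1) with $\operatorname{Pred}_0=3/8$. This step is also rejected, because $F(-1/2)=-1$ gives $\operatorname{Ared}_0=0$. The algorithm therefore never leaves the nonstationary point $x_0$.

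One extra test removes the difficulty.

**Theorem 4.2.** *Add the test $\|d\|\le2\delta$ to (4.1), and suppose that each call of Algorithm 4.1 returns a step. Under Assumption 2.1, the conclusions of Theorem 2.1 hold.*

*Proof.* Every returned step satisfies (2.3). For $d(0)$ this is Lemma 2.1, and for $d(\lambda)$ it is part of the stopping test. □

The added test does not affect Theorem 4.1. At the first trial it already follows from (4.1) as soon as $\|F_k\|\le1$.

## 5 Conclusion

Under Assumption 3.1, the local theory of the Zhang–Wang method reduces to inequality (3.2). The error bound places a solution in the trust region, so the trial residual is at most a constant times the squared radius. This gives the order $2\gamma$, and it also forces acceptance because the model is nonnegative. The radius matters only up to a constant factor, so approximate steps need no separate local analysis.

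## References

1. Burke JV, Ferris MC (1995) A Gauss–Newton method for convex composite optimization. Mathematical Programming 71:179–194
2. Conn AR, Gould NIM, Toint PL (2000) Trust-Region Methods. SIAM, Philadelphia
3. Curtis FE, Lubberts Z, Robinson DP (2018) Concise complexity analyses for trust-region methods. arXiv:1802.07843
4. Facchinei F, Fischer A, Herrich M (2014) An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. Mathematical Programming 146:1–36
5. Fan JY (2006) Convergence rate of the trust region method for nonlinear equations under local error bound condition. Computational Optimization and Applications 34:215–227
6. Fan JY, Pan JY (2011) An improved trust region algorithm for nonlinear equations. Computational Optimization and Applications 48:59–70
7. Fischer A, Izmailov AF, Solodov MV (2024) The Levenberg–Marquardt method: an overview of modern convergence theories and more. Computational Optimization and Applications 89:33–67
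8. Levy AB (2001) Lipschitzian multifunctions and a Lipschitzian inverse mapping theorem. Mathematics of Operations Research 26:105–118
9. Nesterov Y (2007) Modified Gauss–Newton scheme with worst case guarantees for global performance. Optimization Methods and Software 22:469–483
10. Yamashita N, Fukushima M (2001) On the rate of convergence of the Levenberg–Marquardt method. Computing Supplementum 15:239–249
11. Zhang JL, Wang Y (2003) A new trust region method for nonlinear equations. Mathematical Methods of Operations Research 58:283–298
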